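# The Price of Correlation in Sequence-to-Sequence Modeling for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for a forecasting model shared by $m$ time series of length $T$ charge for correlation between the series by shrinking $m$. We show that for autoregressions with correlated Gaussian noise, linear or not, the price can be made additive. Apart from the mean of the prediction error, correlated series always carry at least as much information about their dynamics as independent ones. For a regular class of $N$ hypotheses with $\log N\lesssim T$, we give a learner whose excess risk is of order $\log N/(mT)+1/T$, plus a non-stationarity term, under every nonsingular correlation matrix. The learner does not know this matrix. The rate is optimal, and least squares can miss it by a factor of order $\min(m,\log N)$. The proof rests on a Gaussian Poincaré inequality that holds at a single random point.

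## 1 Introduction

Forecasting problems in energy, traffic, retail and finance involve many series that are hit by the same shocks. A *local* approach fits one model to each series. A *sequence-to-sequence* approach fits a single model, often a neural network, that maps the past of any series to its future [18, 23]. With $N$ hypotheses and squared loss, the first approach has excess risk of order $\log N/T$. The second improves this to $\log N/(mT)$ if the $m$ series share their dynamics and are independent.

Kuznetsov and Mariet [16] asked what remains of this gain when the series are correlated. They split the series into $k$ nearly independent collections, obtain a bound with effective sample size $m/k$, and recommend local models when correlations are strong. If every pair of series has noise correlation $1/2$, their bound gives no gain from $m$.

Later guarantees for general classes have the same limitation. They assume Dobrushin's weak dependence condition [8, 27], or, when applied to the panel as one vector-valued trajectory, scale with the largest eigenvalue of the noise covariance [31]. The sharp rates of [26] are for independent trajectories. This leaves two questions:

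- Does strong correlation really reduce the number of series from which a shared nonlinear model can learn?
- What is the best rate when the correlation is arbitrary and unknown?

We answer both in the model of correlated series studied in [16, Section 4.2]. We first prove that independence is the *least* informative correlation structure, except for learning the mean. This needs no linearity, stationarity or mixing. We then turn this inequality into learning guarantees, summarized in Table 1, and prove matching lower bounds.

**Table 1.** Excess risk for shared dynamics, omitting confidence and non-stationarity terms. The first four rows assume $\log N\lesssim T$ and are tight.

| Learner | Hypothesis class | Noise correlation $\Sigma$ | Worst-case risk |
|---|---|---|---|
| Local | regular | any | $\log N/T$ |
| Pooled least squares | regular | any nonsingular | $\log N/T$ |
| Section 4.1 | regular | any nonsingular | $\log N/(mT)+1/T$ |
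| Section 4.1 | sensitivity at most $L$, where $\sqrt{\log N/(mT)}\lesssim L\le1$ | any nonsingular | $\log N/(mT)+1/T+L^2\log N/T$ |
| Pooled least squares | bounded, window $p$, any $N$ | $\Sigma\succeq\gamma I$ | at most $p\log N/(mT)+C_{p,\gamma}/T$ |

That correlation can help is classical for linear models [29, 19]; see [9] for a recent example. The closest work is by McCullagh [17]. He studies Gaussian series with a common autocorrelation and unrestricted cross-covariance, and shows that a marginal likelihood has information nearly proportional to $m$ when $m\ll T$. His argument uses the fact that linear combinations of the series have the same dynamics, which fails for nonlinear or heterogeneous series. Methods for large panels usually impose a factor or sparse structure on the covariance [20, 2]. Yang [28] found an additive price of dependence in nonparametric regression with i.i.d. inputs that are independent of the noise. Here the inputs are generated by the noise and may be almost identical across series.

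Section 2 gives the setting and Section 3 the information inequalities. Section 4 contains the generalization bounds. Section 5 gives lower bounds and the comparison with local models, and Section 6 treats partially shared models. Proofs are in the appendices.

## 2 Sequence-to-sequence modeling with correlated noise

The learner observes
$$Y_t(i)=h^*_{i,t}\big(Y_1^{t-1}(i)\big)+\varepsilon_t(i),\qquad 1\le i\le m,\quad 1\le t\le T. \tag{2.1}$$
The vectors $\varepsilon_t\in\mathbb R^m$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is an unknown nonsingular matrix with unit diagonal. We set $Y_t(i)=0$ for $t\le0$. Each series is a function of its own noise path $\varepsilon(i)\sim\mathcal N(0,I_T)$, so its law does not depend on $\Sigma$.

A hypothesis is a family $h=(h_{i,t})$ of measurable functions of this form. It is *shared* if it does not depend on $i$. It has *window* $p$ if it applies one fixed function to the last $p$ values. Its error and mean error are
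$$d_{i,t}(h)=(h_{i,t}-h^*_{i,t})\big(Y_1^{t-1}(i)\big),\qquad \mu_{i,t}(h)=\mathbb E\,d_{i,t}(h).$$
We assume that errors are square integrable, and write $d_t,\mu_t$ for the corresponding vectors in $\mathbb R^m$.

Let $T=2n$. We measure excess squared loss over the second half of the time range:
$$R(h)=\frac1{mn}\sum_{i=1}^m\sum_{t>n}\mathbb E\,d_{i,t}(h)^2 .$$
A learned hypothesis is held fixed in this expectation, so it is evaluated on an independent copy of the data. Our learners train on many time steps of each series, as in the hybrid scheme of [16].

Throughout, $c$ and $C$ are positive universal constants, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector.

## 3 Correlations and non-stationarity

### 3.1 Independence is least informative

Let $\mathrm{KL}_\Sigma(h^*,h)$ be the relative entropy of the law of the panel under $h^*$ with respect to its law under $h$.

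**Theorem 3.1.** *For all $h^*$, $h$ and nonsingular $\Sigma$,*
$$\mathrm{KL}_\Sigma(h^*,h)\ \ge\ \frac12\sum_{i,t}\operatorname{Var}d_{i,t}(h)+\frac12\sum_t\mu_t^\top\Sigma^{-1}\mu_t,$$
*with equality for $\Sigma=I$. In particular, if the errors are centered, then $\mathrm{KL}_\Sigma(h^*,h)\ge \mathrm{KL}_I(h^*,h)$.*

For linear errors this amounts to Fiedler's inequality $\Sigma\circ\Sigma^{-1}\succeq I$ [10]. The general case uses Gebelein's inequality [11].

To see why it holds, take two series that differ by a small amount $\sigma$. Their difference has noise of size $\sigma$, and a signal equal to $\sigma$ times the derivative of the dynamics. The second series thus measures a derivative, with a signal-to-noise ratio that does not vanish with $\sigma$. By the Poincaré inequality, derivatives control everything except the mean.

### 3.2 A pointwise Poincaré inequality

Relative entropy can be dominated by rare events, so Theorem 3.1 does not yet give a learning guarantee. Nearly identical series reveal derivatives along only one trajectory. The next result shows that one trajectory is enough.

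**Theorem 3.2.** *Let $G$ be an $L$-Lipschitz map between Euclidean spaces, with Jacobian $\nabla G$, and let $x$ be standard Gaussian. With probability at least $1-\delta$,*
$$\operatorname{tr}\operatorname{Cov}(G)\ \le\ 20\,\|\nabla G(x)\|_F^2+CL^2\log(1/\delta).$$

The left side can be as large as $L^2$ times the dimension, while the last term is dimension-free. No second derivatives are needed, so ReLU networks are covered. Bellec and Zhang [4] bound the variance of the divergence of a Lipschitz map, also using only first derivatives. Our proof combines the Gaussian change of variables formula [22] with a martingale representation.

**Definition 1 (Sensitivity).** Let $L_i(h)$ be the Lipschitz constant of the map $\varepsilon(i)\mapsto(d_{i,t}(h))_{t>n}$ from $\mathbb R^T$ to $\mathbb R^n$. The sensitivity of $h$ is $L(h)=\big(\frac1m\sum_iL_i(h)^2\big)^{1/2}$.

Sensitivity is a property of the error $h-h^*$, and vanishes at $h=h^*$. We also write
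$$V(h)=\frac1{mn}\sum_{i}\sum_{t>n}\operatorname{Var}d_{i,t}(h),\qquad F(h)=\sum_{t>n}d_t(h)^\top\Sigma^{-1}d_t(h).$$

**Theorem 3.3.** *For every $h$ and nonsingular $\Sigma$, with probability at least $1-\delta$,*
$$V(h)\le \frac{44\,F(h)}{mn}+\frac{C\,L(h)^2\log(1/\delta)}{n}.$$

### 3.3 Drift and regularity

**Definition 2 (Drift).** With $\bar\mu_i=\frac1n\sum_{t>n}\mu_{i,t}$, let $\Delta(h)=\frac1{mn}\sum_i\sum_{t>n}(\mu_{i,t}(h)-\bar\mu_i(h))^2$.

The drift plays the role of the discrepancy in [16]. It is zero when the mean error is constant in time.

**Definition 3 (Regularity).** A class $\mathcal H$ is $\kappa$-regular if $L(h)^2\le\kappa V(h)$ for all $h\in\mathcal H$.

Sensitivity, drift and regularity involve one series at a time. None of them depends on $\Sigma$.

**Proposition 1.** *Let $h,h^*$ be shared with window $p\le n$. Suppose that $h-h^*$ is $\lambda$-Lipschitz and that $|h^*(x)-h^*(x')|\le\sum_ja_j|x_j-x_j'|$ with $a=\sum_j a_j<1$. Then*
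$$L(h)\le\frac{\lambda\sqrt p}{1-a},\qquad \Delta(h)\le\Big(\frac{\lambda p\,(|h^*(0)|+1)}{1-a}\Big)^2a^{2n/p-2}.$$

For such dynamics the drift is exponentially small. A parametric family is regular if $\operatorname{Lip}(h_\theta-h_{\theta^*})\lesssim|\theta-\theta^*|$ and $V(h_\theta)\gtrsim|\theta-\theta^*|^2$. One example is a linear read-out of Lipschitz features whose covariance is bounded below.

## 4 Generalization bounds

### 4.1 Arbitrary correlations

Let $\mathcal H$ be finite, with weights $\ell(h)$ satisfying $\sum_he^{-\ell(h)}\le1$. The uniform choice is $\ell\equiv\log N$. Let $E_1(h),E_2(h)\in\mathbb R^{m\times n}$ be the residual matrices of $h$ on the two halves of the time range, and put $S_j(h)=E_j(h)E_j(h)^\top/n$.

The learner is a tournament in the style of Birgé [5] and Baraud [3]. Each match is a generalized least squares comparison with its own weight matrix.

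1. Call $h$ *admissible* if $0\prec S_1(h)\preceq9S_2(h)$.
2. With $M=(S_1(h)+S_1(g))^{-1}$, set
$$\Psi(h,g)=\operatorname{tr}\big(E_2(h)^\top ME_2(h)\big)-\operatorname{tr}\big(E_2(g)^\top ME_2(g)\big)+33\big(\ell(h)-\ell(g)\big).$$
3. Choose an admissible $\hat h$ minimizing the maximum of $\Psi(h,g)$ over admissible $g$. If none is admissible, choose any $\hat h$.
4. Output $\hat f_{i,t}=\hat h_{i,t}+\hat b_i$, where $\hat b_i$ is the mean of row $i$ of $E_2(\hat h)$.

**Theorem 4.1.** *Let $\delta\in(0,1/6)$ and let $\Sigma$ be nonsingular. Let $h^\circ\in\mathcal H$ and $A\ge0$ satisfy $\sum_{t\le T}d_t(h^\circ)^\top\Sigma^{-1}d_t(h^\circ)\le A$ with probability at least $1-\delta$. Put $\Lambda=\ell(h^\circ)+A+\log(1/\delta)$. There is a universal $c_0>0$ such that, if $m+\Lambda\le c_0T$, then with probability at least $1-6\delta$,*
$$R(\hat f)\le C\left(\frac{\Lambda}{mT}+\frac{\log(1/\delta)}T+\frac{L(\hat h)^2\Lambda}{T}\right)+\Delta(\hat h).$$
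*If $\mathcal H$ is $\kappa$-regular and $\kappa\Lambda\le c_0T$, the term containing $L(\hat h)$ can be dropped.*

When $h^*\in\mathcal H$, take $h^\circ=h^*$ and $A=0$. For shared models the restriction on $m$ then disappears.

**Corollary 4.2.** *Let $\mathcal H$ be a $\kappa$-regular class of $N$ shared hypotheses containing $h^*$, with $\kappa\ge1$, $\delta\in(0,1/6)$ and $\kappa\log(N/\delta)\le cT$. For every $m$ there is a learner such that, for every nonsingular $\Sigma$, with probability at least $1-6\delta$,*
$$R(\hat f)\le C\left(\frac{\log N}{mT}+\frac{\log(1/\delta)}T\right)+\max_{h\in\mathcal H}\Delta(h).$$

Arbitrary unknown correlation therefore costs as much as estimating one scalar from one series. The hypotheses may read the entire history, and all correlations may be arbitrarily close to one.

Infinite classes are handled through $A$. If $\mathbb E\,d_{i,t}(h^\circ)^2\le\delta\lambda_{\min}(\Sigma)/(mT)$ for all $i,t$, Markov's inequality allows $A=1$. A grid in a bounded Lipschitz parametrization of dimension $q$ thus gives $\Lambda=O\big(q\log\frac{mT}{\delta\lambda_{\min}(\Sigma)}\big)$.

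### 4.2 Short windows

Suppose now that every series has some noise of its own and that the window is short. Then regularity and the bound on $\log N$ are unnecessary. *Pooled least squares* minimizes the sum of squared residuals over all $i$ and all $t>n$.

**Theorem 4.3.** *Let $h^*$ and the $N$ members of $\mathcal H$ be shared, with window $p\le n$ and values in $[-1,1]$. If $\Sigma\succeq\gamma I$ with $\gamma>0$, then for all $m$ and $N$ pooled least squares satisfies*
$$\mathbb E\,R(\hat h)\le8\min_{h\in\mathcal H}R(h)+\frac{64(p+1)\log N}{mT}+\frac{C_{p,\gamma}}T,$$
*where $C_{p,\gamma}$ depends only on $p$ and $\gamma$.*

The assumption on $\Sigma$ allows any number of common factors, and its largest eigenvalue may be of order $m$. For a Hölder ball of smoothness $s$ supported on a cube, a net gives the rate $(mT)^{-2s/(2s+p)}+1/T$. Our bound on $C_{p,\gamma}$ is exponential in $p$, so Theorem 4.3 does not replace Theorem 4.1 for long inputs.

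## 5 Comparison to local models

A learner is *local* if it builds the predictor for series $i$ from that series alone. In the next theorem, learners may know $\Sigma$ and may output predictors outside the class.

**Theorem 5.1.** *Let $m\ge1$, $C\le\log N\le cT$ and $0<L\le1$. For each statement below there is a class of at most $N$ shared hypotheses with zero drift such that, when $h^*$ is uniform on the class, the stated inequality holds with probability at least $c$.*

*(a) The class is $C$-regular, $\Sigma=I$, and every learner has $R\ge c\log N/(mT)$.*

*(b) The class is $C$-regular, $\Sigma=(I+\mathbf 1\mathbf 1^\top)/2$, and every learner has $R\ge c/T$.*

*(c) All sensitivities are at most $L$, and for some nonsingular $\Sigma$ every learner has $R\ge cL^2\log N/T$.*

*(d) The class is $C$-regular, and every local learner has $R\ge c\log N/T$. For some nonsingular $\Sigma$, so does pooled least squares.*

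Parts (a) and (b) show that Corollary 4.2 is optimal. Part (c) shows that the sensitivity term in Theorem 4.1 is necessary. By (d), the loss of sample size under strong correlation is real for least squares, but on regular classes it is avoidable. In the worst case, a shared model improves on local models by a factor of order $\min(m,\log N)$, whatever the correlation.

## 6 Partially shared models

Theorem 4.1 does not require identical dynamics. Let $\mathcal H_0$ be a class of $N_0$ predictors for a single series, and let $\mathcal H=\mathcal H_0^m$. Give a tuple with $K$ distinct components the weight $\ell(h)=K\log(2N_0)+m\log K$. There are at most $N_0^KK^m$ such tuples, so $\sum_h e^{-\ell(h)}\le1$. Theorem 4.1 then gives the following.

**Corollary 6.1.** *Suppose that $h^*\in\mathcal H$ has $K$ distinct components, $\mathcal H$ is $\kappa$-regular with $\kappa\ge1$, and $m+\kappa(\ell(h^*)+\log(1/\delta))\le c_0T$. For every nonsingular $\Sigma$, with probability at least $1-6\delta$,*
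$$R(\hat f)\le C\left(\frac{K\log(2N_0)}{mT}+\frac{\log(K/\delta)}T\right)+\Delta(\hat h).$$

The learner knows neither $K$, nor the groups, nor $\Sigma$. The bound beats the local rate $\log N_0/T$ when $K\ll m$ and $\log(K/\delta)\ll\log N_0$. Correlation does not enter this criterion.

## 7 Conclusion

In model (2.1), the case for sharing a model rests on how similar the dynamics are. For regular classes, and for all bounded short-window classes under idiosyncratic noise, correlation adds a term of order $1/T$ and leaves the complexity term at its value for independent series.

The results use Gaussian noise with a time-constant covariance, and series that depend only on their own past. Risk is measured on an independent copy, whereas [16] conditions on the observed history. The tournament is not computationally efficient for large classes. Finding an efficient training method with the same guarantee remains open.

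## References

[1] S. Aida, T. Masuda, I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.*, 1994.

[2] J. Bai, S. H. Choi, Y. Liao. Feasible generalized least squares for panel data with cross-sectional and serial correlations. arXiv:1910.09004.

[3] Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields*, 2011.

[4] P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

[5] L. Birgé. Model selection via testing. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[6] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

[7] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[8] Y. Dagan, C. Daskalakis, N. Dikkala, S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019.

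[9] Estimating a short autoregression with longer auxiliary series. arXiv:2612.17743.

[10] M. Fiedler. Über eine Ungleichung für positiv definite Matrizen. *Math. Nachr.*, 1961.

[11] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *ZAMM*, 1941.

[12] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.*, 1989.

[13] P. Grünwald, N. Mehta. Fast rates for general unbounded loss functions. *JMLR*, 2020.

[14] S. Janson. *Gaussian Hilbert Spaces.* Cambridge, 1997.

[15] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus.* Springer, 1991.

[16] V. Kuznetsov, Z. Mariet. Foundations of sequence-to-sequence modeling for time series. arXiv:1805.03714.

[17] P. McCullagh. Marginal likelihood for parallel series. *Bernoulli*, 2008.

[18] P. Montero-Manso, R. Hyndman. Principles and algorithms for forecasting groups of time series: locality and globality. *Int. J. Forecasting*, 2021.

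[19] C. Nelson. Gains in efficiency from joint estimation of systems of autoregressive-moving average processes. *J. Econometrics*, 1976.

[20] M. H. Pesaran. Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica*, 2006.

[21] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[22] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.

[23] D. Salinas, V. Flunkert, J. Gasthaus, T. Januschowski. DeepAR: probabilistic forecasting with autoregressive recurrent networks. *Int. J. Forecasting*, 2020.

[24] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

[25] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[26] S. Tu, R. Frostig, M. Soltanolkotabi. Learning from many trajectories. *JMLR*, 2024.

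[27] Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970.

[28] Y. Yang. Nonparametric regression with dependent errors. *Bernoulli*, 2001.

[29] A. Zellner. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *JASA*, 1962.

[30] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory*, 2006.

[31] I. Ziemann, S. Tu. Learning with little mixing. *NeurIPS*, 2022.

## A Exponential inequalities

Following [13], write $X\trianglelefteq Y$ if $\mathbb Ee^{\eta(X-Y)}\le1$ for a universal constant $\eta>0$. By Jensen's inequality, the relation persists for smaller $\eta$, and relations with a common $\eta$ can be averaged. By Cauchy–Schwarz, two relations can be added or chained. A relation can be multiplied by a positive universal constant, and one that holds conditionally also holds unconditionally. None of this requires independence.

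Jensen's inequality with weights $w_i/\sum_jw_j$, followed by Markov's inequality, gives a further rule. If $w_i>0$ and $\mathbb Ee^{\eta X_i/w_i}\le1$ for all $i$, then with probability at least $1-\delta$,
$$\sum_iX_i\le\eta^{-1}\Big(\sum_iw_i\Big)\log(1/\delta).\tag{A.1}$$

The next lemma is the Herbst argument of [1]. We include it because we need both signs.

**Lemma 1.** *Let $f$ be a 1-Lipschitz function of a standard Gaussian vector. For every real $\lambda<1/2$,*
$$\log\mathbb Ee^{\lambda f^2}\le\frac{\lambda\,\mathbb Ef^2}{1-2\lambda}.$$
*In particular, $f^2\trianglelefteq2\,\mathbb Ef^2$ and $\mathbb Ef^2\trianglelefteq2f^2$, both with $\eta=1/4$.*

*Proof.* Let $\phi(\lambda)$ be the left side. The Gaussian logarithmic Sobolev inequality [6], applied to $e^{\lambda f^2/2}$, gives $\lambda\phi'-\phi\le2\lambda^2\phi'$. That is, $(\phi/\lambda)'\le2\phi'$. Integrate between $0$ and $\lambda$, using $\phi(\lambda)/\lambda\to\mathbb Ef^2$ as $\lambda\to 0$. The two consequences are the cases $\lambda=1/4$ and $\lambda=-1/2$. ∎

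We also use the Maurey–Pisier inequality [21]. For an integrable, locally Lipschitz function $f$ of a standard Gaussian vector,
$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{\pi^2|\nabla f|^2/8}.\tag{A.2}$$

## B Analysis of correlations

Regress the noise of each series on that of the preceding ones:
$$\varepsilon(i)=\sum_{j<i}\beta_{ij}\varepsilon(j)+\sigma_ie_i=\rho_iz_i+\sigma_ie_i,\qquad \rho_i^2+\sigma_i^2=1,\quad\sigma_i>0.$$
Here $z_i$ and $e_i$ are standard Gaussian in $\mathbb R^T$, and $e_i$ is independent of $z_i$ and of the preceding series. If $\rho_i=0$, let $z_i$ be an auxiliary independent vector. The same coefficients give the Cholesky identity
$$w^\top\Sigma^{-1}w=\sum_i\sigma_i^{-2}\Big(w_i-\sum_{j<i}\beta_{ij}w_j\Big)^2,\qquad w\in\mathbb R^m.\tag{B.1}$$

**Proof of Theorem 3.1.** By the chain rule,
$$2\,\mathrm{KL}_\Sigma=\sum_t\mathbb E\,d_t^\top\Sigma^{-1}d_t=\sum_t\mu_t^\top\Sigma^{-1}\mu_t+\sum_t\mathbb E\,(d_t-\mu_t)^\top\Sigma^{-1}(d_t-\mu_t).$$
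Apply (B.1) to $w=d_t-\mu_t$. Given the series preceding $i$, the sum $\sum_{j<i}\beta_{ij}w_j$ is constant. The $i$th term therefore has expectation at least $\sigma_i^{-2}\,\mathbb E\operatorname{Var}(d_{i,t}\mid z_i)$.

Now $d_{i,t}$ is a function of $\rho_iz_i+\sigma_ie_i$. Conditioning on $z_i$ multiplies the norm of its Hermite component of degree $k$ by $\rho_i^k$ [14]. This gives Gebelein's inequality $\operatorname{Var}\mathbb E[d_{i,t}\mid z_i]\le\rho_i^2\operatorname{Var}d_{i,t}$. Hence $\mathbb E\operatorname{Var}(d_{i,t}\mid z_i)\ge\sigma_i^2\operatorname{Var}d_{i,t}$, which proves the inequality. Equality for $\Sigma=I$ is immediate from the first display. ∎

**Lemma 2.** *If $G$ is 1-Lipschitz and $x$ is standard Gaussian, then $\|\mathbb E\nabla G\|_F^2\trianglelefteq5\|\nabla G(x)\|_F^2$.*

*Proof.* We may assume $\mathbb EG=0$. Put $J=\mathbb E\nabla G$, $a=\|J\|_F^2$ and $u=J^\top G$. The maps $u$ and $x\mapsto Jx$ are 1-Lipschitz. We have $\mathbb E|Jx|^2=a$, and the Poincaré inequality gives $\mathbb E|u|^2\le\mathbb E\|J^\top\nabla G\|_F^2\le a$.

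Integration by parts gives $\mathbb E\langle x,u\rangle=a$. The gradient of $\langle x,u\rangle$ is $u+\nabla G^\top Jx$, of norm at most $|u|+|Jx|$. For $\lambda=1/48$, inequality (A.2), Cauchy–Schwarz and Lemma 1 yield
$$\mathbb Ee^{\lambda(a-\langle x,u\rangle)}\le\mathbb Ee^{3\lambda^2(|u|^2+|Jx|^2)}\le e^{12\lambda^2a}=e^{\lambda a/4}.$$
Thus
$$\tfrac34a\trianglelefteq\langle x,u\rangle.\tag{B.2}$$

The map $x\mapsto x-u(x)/4$ is a bi-Lipschitz bijection with positive Jacobian determinant. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\det\big(I-\tfrac14\nabla u\big)\exp\big(\tfrac14\langle x,u\rangle-\tfrac1{32}|u|^2\big)\Big]=1.$$
For a matrix $B$ of operator norm at most $1/2$, the power series of the logarithm gives $\log\det(I-B)\ge-\operatorname{tr}B-\|B\|_F^2$. Therefore
$$\langle x,u\rangle\trianglelefteq\operatorname{tr}\nabla u+\tfrac14\|\nabla u\|_F^2+\tfrac18|u|^2.\tag{B.3}$$

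Finally, $\operatorname{tr}\nabla u=\operatorname{tr}(J^\top\nabla G)\le a/4+\|\nabla G\|_F^2$ and $\|\nabla u\|_F\le\|\nabla G\|_F$. Lemma 1 gives $|u|^2/8\trianglelefteq a/4$. Combining these with (B.2) and (B.3) gives $\frac34a\trianglelefteq\frac12a+\frac54\|\nabla G\|_F^2$. ∎

**Proof of Theorem 3.2.** By scaling, take $L=1$. Let $W=\operatorname{tr}\operatorname{Cov}(G)$. By Markov's inequality it suffices to prove
$$W\trianglelefteq20\,\|\nabla G(x)\|_F^2.\tag{B.4}$$

Write $x=B_1$ for a standard Brownian motion $B$, and let $X_s=\mathbb E[G(B_1)\mid B_s]-\mathbb EG$. By Itô's formula [15], $dX_s=J_s\,dB_s$, where $J_s=\mathbb E[\nabla G(B_1)\mid B_s]$ has operator norm at most one. Put $Q=\int_0^1\|J_s\|_F^2\,ds$.

Given $B_s$ with $s<1$, the map $y\mapsto G(B_s+\sqrt{1-s}\,y)/\sqrt{1-s}$ is 1-Lipschitz and has mean Jacobian $J_s$. Lemma 2 gives $\|J_s\|_F^2\trianglelefteq5\|\nabla G(B_1)\|_F^2$, with the same $\eta$ for every $s$. Averaging over $s$,
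$$Q\trianglelefteq5\,\|\nabla G(B_1)\|_F^2.$$

Next, $|X_1|^2-Q=2\int_0^1\langle J_s^\top X_s,dB_s\rangle$ has quadratic variation at most $4\int_0^1|X_s|^2ds$. The exponential supermartingale with parameter $1/16$ gives
$$|X_1|^2\trianglelefteq Q+\tfrac18\int_0^1|X_s|^2ds.$$
Each $|X_s|$ is a 1-Lipschitz function of a standard Gaussian vector, and $\mathbb E|X_s|^2\le W=\mathbb E|X_1|^2$. Lemma 1 gives $\int_0^1|X_s|^2ds\trianglelefteq2W$ and $W/2\trianglelefteq|X_1|^2$. Hence $W/4\trianglelefteq Q$, and (B.4) follows. ∎

**Proof of Theorem 3.3.** Let $G_i$ be the map in Definition 1 and $W_i=\operatorname{tr}\operatorname{Cov}(G_i)$, so that $\sum_iW_i=mnV(h)$. By (B.1),
$$F(h)=\sum_iF_i,\qquad F_i=\sigma_i^{-2}\,|G_i(\rho_iz_i+\sigma_ie_i)-r_i|^2,$$
where $r_i$ is determined by the preceding series. We claim that $W_i/L_i^2\trianglelefteq44F_i/L_i^2$ whenever $0<L_i<\infty$. Rescale so that $L_i=1$, and drop the index $i$.

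Define
$$\bar G(z)=\mathbb E_eG(\rho z+\sigma e),\qquad v(z)=\sigma^{-2}\,\mathbb E_e|G(\rho z+\sigma e)-\bar G(z)|^2.$$
Then $W=\operatorname{tr}\operatorname{Cov}(\bar G)+\sigma^2\mathbb Ev$. We bound the two terms separately.

Bessel's inequality and integration by parts give
$$v(z)\ge\sigma^{-2}\big\|\mathbb E_e[G(\rho z+\sigma e)e^\top]\big\|_F^2=\big\|\mathbb E_e\nabla G(\rho z+\sigma e)\big\|_F^2\ge\|\nabla\bar G(z)\|_F^2.$$
Since $\bar G$ is 1-Lipschitz, (B.4) yields $\operatorname{tr}\operatorname{Cov}(\bar G)\trianglelefteq20v(z)$.

The function $\sigma\sqrt{v(z)}$ is the $L^2$ norm of the centered map $e\mapsto G(\rho z+\sigma e)$, so it is 1-Lipschitz in $z$. Lemma 1 gives $\sigma^2\mathbb Ev\trianglelefteq2\sigma^2v(z)\le2v(z)$. Thus $W\trianglelefteq22v(z)$.

Given $z$ and the preceding series, $F_i$ is the square of a 1-Lipschitz function of $e$, whatever the value of $\sigma$. Its conditional mean is at least $v(z)$. Lemma 1 gives $v(z)\trianglelefteq2F_i$, which proves the claim.

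Now apply (A.1) with $X_i=W_i-44F_i$ and $w_i=L_i^2$. Indices with $L_i=0$ have $W_i=0$ and can be omitted. If some $L_i$ is infinite, there is nothing to prove. ∎

**Proof of Proposition 1.** Two noise paths produce trajectories satisfying $|Y_t-Y_t'|\le\sum_ja_j|Y_{t-j}-Y'_{t-j}|+|\varepsilon_t-\varepsilon_t'|$. Taking Euclidean norms gives $|Y-Y'|\le|\varepsilon-\varepsilon'|/(1-a)$. Each value appears in at most $p$ windows, which proves the first bound.

By induction, $\mathbb E|Y_t|\le K:=(|h^*(0)|+1)/(1-a)$. Couple the series with any forward time shift of itself by using the same noise from time 1 on. By induction again, the expected distance at time $t\ge1$ is at most $Ka^{t/p}$. Hence $|\mu_{i,t}-\mu_{i,t'}|\le\lambda pKa^{n/p-1}$ for $t,t'>n$, which proves the second bound. ∎

## C Generalization bounds for arbitrary correlations

**Lemma 3.** *Under the assumptions of Theorem 4.1, with probability at least $1-3\delta$ we have $F(\hat h)\le C\Lambda$ and $\ell(\hat h)\le66\Lambda$.*

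*Proof.* Admissibility and $\Psi$ are unchanged when all residual matrices are multiplied on the left by $\Sigma^{-1/2}$. We work in these coordinates. The noise entries are then i.i.d. standard Gaussian, and predictions at time $t$ are still determined by the noise before time $t$. Put $u=\log(1/\delta)$.

For $m\le n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt m+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ [7]. Take $s=\sqrt n/8$ and $c_0$ small. With probability at least $1-2\delta$, the error of $h^\circ$ has squared Frobenius norm at most $A\le n/16$, and
$$\tfrac14I\preceq S_j(h^\circ)\preceq\tfrac94I,\qquad j=1,2.$$
On this event $h^\circ$ is admissible, and $M_g:=(S_1(g)+S_1(h^\circ))^{-1}\preceq4I$ for every $g$. Set $M_g=0$ whenever the inverse does not exist.

Let $D_g=E_2(h^\circ)-E_2(g)$, with columns $D_{g,t}$. Define
$$Q_g=\operatorname{tr}(D_g^\top M_gD_g),\qquad Z_g=\sum_{t>n}\langle M_gD_{g,t},\varepsilon_t\rangle.$$
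The vector $M_gD_{g,t}$ is determined before time $t$. Hence $\exp(\lambda Z_g-\lambda^2\|M_gD_g\|_F^2/2)$ has mean one. Take $\lambda=1/16$ and a union bound with weights $e^{-\ell(g)}$. Outside a further event of probability $\delta$, for all $g$,
$$Z_g\le\tfrac1{32}\|M_gD_g\|_F^2+16(\ell(g)+u)\le\tfrac18Q_g+16(\ell(g)+u).$$

Write $E_2(h^\circ)$ as the noise plus a matrix $B$ with $\|B\|_F^2\le A$. Then $2\operatorname{tr}(D_g^\top M_gB)\le Q_g/4+16A$. Expanding the squares,
$$\Psi(g,h^\circ)=Q_g-2Z_g-2\operatorname{tr}(D_g^\top M_gB)+33(\ell(g)-\ell(h^\circ))\ \ge\ \tfrac12Q_g+\ell(g)-33\Lambda.$$
Since $\Psi$ is antisymmetric, $\Psi(h^\circ,g)\le33\Lambda$ for all $g$. The choice of $\hat h$ then gives $\Psi(\hat h,h^\circ)\le33\Lambda$. Thus
$$\tfrac12Q_{\hat h}+\ell(\hat h)\le66\Lambda.$$

It remains to remove the weight matrix. Let $D=D_{\hat h}$. Admissibility gives
$$S_1(\hat h)\preceq9S_2(\hat h)\preceq18\big(S_2(h^\circ)+DD^\top/n\big).$$
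Hence $M_{\hat h}^{-1}\preceq(43+18\|D\|_F^2/n)I$, and
$$\|D\|_F^2\le132\Lambda\,\big(43+18\|D\|_F^2/n\big).$$
For $\Lambda\le n/5000$ this implies $\|D\|_F^2\le C\Lambda$. Finally, $F(\hat h)\le2\|D\|_F^2+2A$. ∎

**Proof of Theorem 4.1.** Apply Theorem 3.3 to each $h$ with failure probability $\delta e^{-\ell(h)}$. Together with Lemma 3, this gives, with probability at least $1-4\delta$,
$$V(\hat h)\le\frac{C\Lambda}{mn}+\frac{CL(\hat h)^2\Lambda}n.\tag{C.1}$$

Let bars denote averages over $t>n$. Then $\hat b_i=\bar\varepsilon_i-\bar d_i(\hat h)$, and
$$R(\hat f)=V(\hat h)+\Delta(\hat h)+\frac1m\sum_i\Big(\bar\varepsilon_i-\big[\bar d_i(\hat h)-\bar\mu_i(\hat h)\big]\Big)^2.$$
For fixed $h$, the variables $\bar\varepsilon_i$ and $\bar d_i(h)-\bar\mu_i(h)$ are centered functions of $\varepsilon(i)$, with Lipschitz constants at most $n^{-1/2}$ and $L_i(h)n^{-1/2}$. Their second moments are at most the squares of these constants. By Lemma 1, (A.1) and a union bound, with probability at least $1-2\delta$, for all $h$,
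$$\frac1m\sum_i\bar\varepsilon_i^2\le\frac{2+4\log(1/\delta)}n,\qquad\frac1m\sum_i\big(\bar d_i(h)-\bar\mu_i(h)\big)^2\le\frac{L(h)^2\big(2+4\ell(h)+4\log(1/\delta)\big)}n.$$
Since $\ell(\hat h)\le66\Lambda$ and $\log(1/\delta)\ge1$, the first claim follows.

If $\mathcal H$ is $\kappa$-regular and $\kappa\Lambda\le c_0T$, the last term of (C.1) is at most $V(\hat h)/2$ for $c_0$ small. Both $V(\hat h)$ and $L(\hat h)^2\Lambda/n$ are then at most $C\Lambda/(mn)$. ∎

**Proof of Corollary 4.2.** Run the learner with $\ell\equiv\log N$ on $k=\min(m,\lfloor c_0T/2\rfloor)$ of the series. Use $\hat h+\frac1k\sum_i\hat b_i$ for all $m$ series. All series have the same law, so by convexity averaging the intercepts does not increase the risk. Apply Theorem 4.1 with $\Lambda=\log(N/\delta)$. If $k<m$, then $\Lambda/(kT)\le C/T$. ∎

## D Generalization bounds for short windows

**Proof of Theorem 4.3.** Write $\varepsilon_t=\xi_t+\sqrt\gamma\,e_t$, with independent $\xi_t\sim\mathcal N(0,\Sigma-\gamma I)$ and $e_t\sim\mathcal N(0,I)$. Given $\xi$, the series are independent. Let $\varphi_\gamma$ be the $\mathcal N(0,\gamma)$ density.

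For $t>n$, put $Z_{i,t}=Y_{t-p}^t(i)$. Given $\xi$ and $(e_s)_{s<t-p}$, its density is
$$q_{i,t}(z)=\prod_{j=0}^p\varphi_\gamma\big(z_j-a_j-\xi_{t-p+j}(i)\big).$$
Here $a_j\in[-1,1]$ is $h^*$ evaluated at the $p$ values preceding position $j$. These values come from $z$ and from series $i$ before time $t-p$. Define
$$\hat q=\frac1{mn}\sum_i\sum_{t>n}q_{i,t},\qquad q=\mathbb E\hat q,\qquad\chi^2=\int\frac{(\hat q-q)^2}q.$$

*Step 1: a conditional bound.* We use the exponential moment method of [30]. For $z=(x,y)\in\mathbb R^p\times\mathbb R$ and $g=h-h^*$, let
$$r_h(z)=g(x)^2-2g(x)(y-h^*(x)),\qquad\psi_h=1-e^{-r_h/4}.$$
Thus $r_h$ is the excess squared loss. Fix a residue class of $t$ modulo $p+1$, and order its pairs $(i,t)$ by $t$ and then by $i$. Given $\xi$ and the variables $e$ up to the preceding pair, $Z_{i,t}$ has density $q_{i,t}$. Since $e^s(1-s)\le1$, the variable
$$\exp\Big(\int\psi_hq_{i,t}-\tfrac14r_h(Z_{i,t})\Big)$$
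has conditional mean at most one. The sum of these exponents over the residue class therefore has expected maximum over $h$ at most $\log N$. Adding the $p+1$ classes and using the definition of $\hat h$,
$$\mathbb E\int\psi_{\hat h}\hat q\le\frac{(p+1)\log N}{mn}+\frac14\min_hR(h).\tag{D.1}$$

*Step 2: removing the conditioning.* Under $q$, the variable $y-h^*(x)$ is standard Gaussian and independent of $x$. Since $|g|\le2$,
$$\int\psi_hq=\mathbb E_q\big(1-e^{-g^2/8}\big)\ge\frac{R(h)}{16},\qquad\int\psi_h^2q=2\,\mathbb E_q\big(1-e^{-g^2/8}\big)\le\frac{R(h)}4.$$
By Cauchy–Schwarz, for all $h$ simultaneously,
$$\int\psi_h\hat q\ge\frac{R(h)}{16}-\frac{\chi\sqrt{R(h)}}2\ge\frac{R(h)}{32}-2\chi^2.$$
In view of (D.1), it remains to show that $\mathbb E\chi^2\le C_{p,\gamma}/n$.

*Step 3: bounding $\chi^2$.* In this step constants may depend on $p$ and $\gamma$. The time averages $\frac1n\sum_tq_{i,t}(z)$ have the same law for all $i$. Hence $\operatorname{Var}\hat q(z)$ is at most the variance of the average for $i=1$. Put
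$$U(z)=\prod_j\exp\Big(-\frac{(|z_j|-1)_+^2}{2-\gamma}\Big).$$
Integrating over $\xi_{t-p}(1),\dots,\xi_t(1)$, which are independent with variance $1-\gamma$, gives $\mathbb E\,q_{1,t}(z)^2\le CU(z)$.

Given all noise before time $t-p$, the mean of $q_{1,t}(z)$ is $\prod_j\varphi_1(z_j-a_j)$. This is a function of the last $p$ values of series 1 at that time, and is at most $C\sqrt{U(z)}$. These states form a Markov chain whose $p$-step transition density is at least $\prod_j\varphi_1(|x_j|+1)$. By Doeblin's argument, the chain forgets its starting point geometrically fast in total variation. So for some $\vartheta<1$ depending only on $p$,
$$\big|\operatorname{Cov}\big(q_{1,s}(z),q_{1,t}(z)\big)\big|\le CU(z)\,\vartheta^{|t-s|}.$$
For $|t-s|\le p$, this follows from the second moment bound. Therefore $\operatorname{Var}\hat q(z)\le CU(z)/n$.

Finally, $q(z)\ge\prod_j\varphi_1(|z_j|+1)$. Since $1/(2-\gamma)>1/2$, the integral $\int U/q$ is bounded by a constant. ∎

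## E Lower bounds

**Proof of Theorem 5.1.** All series have the same law. Averaging a learner's predictors over $i$ does not increase its risk, so we may assume that it outputs a shared predictor $f$. Let $\tilde Y$ be an independent series with the same dynamics. For a predictor $g$, write $g(\tilde Y)\in\mathbb R^n$ for its predictions at times $t>n$. We use the Fano and Pinsker inequalities as in [25].

*(a)* Let $q=\lfloor\log N\rfloor\le n$ and
$$K=\Big\{a\in\mathbb R^q:\ \sup_\omega\Big|\sum_{j=1}^qa_je^{\mathrm ij\omega}\Big|\le16\sqrt q\Big\}.$$
We find many separated points of $K$ by an argument in the style of [12]. By Bernstein's inequality, the supremum is at most twice the maximum over $8q$ equally spaced frequencies. So $K$ contains the intersection of the $16q$ symmetric slabs on which the real and imaginary parts at these frequencies are at most $4\sqrt q$ in absolute value.

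Šidák's inequality [24] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $K$ has standard Gaussian measure at least $(1-2e^{-8})^{16q}\ge e^{-q/2}$. Every ball of radius $\sqrt q/10$ has measure at most $e^{-q}$. Hence $K$ contains $\lceil e^{q/2}\rceil\le N$ points at mutual distance at least $\sqrt q/10$.

For each such point, let $h_a$ predict $\alpha q^{-1/2}\sum_ja_jY_{t-j}$, where
$$\alpha^2=\frac{2^{-14}\,q}{(m+1)T}.$$
The associated Toeplitz matrix has operator norm at most $16\alpha\le1/2$. The map from noise to trajectory therefore has singular values in $[2/3,2]$. For $h_a\ne h^*$, it follows that
$$L(h_a)\le64\alpha,\qquad V(h_a)\ge\alpha^2/225.$$
All errors are centered. So the class is $C$-regular and has zero drift.

For $m+1$ independent series, the pairwise relative entropies are at most $(m+1)T(64\alpha)^2/2=q/8$. By Fano's inequality, no rule identifies $h^*$ from the panel and $\tilde Y$ with probability above $1/2$.

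By Lemma 1 and a union bound, $|h_a(\tilde Y)-h^*(\tilde Y)|^2\ge n\alpha^2/900$ for all $h_a\neq h^*$, except with probability $Ne^{-c'n}\le0.1$, where $c'>0$ is universal. Suppose that $R(f)\le\alpha^2/40000$ with probability at least $3/4$. By Markov's inequality, $|f(\tilde Y)-h^*(\tilde Y)|^2<n\alpha^2/3600$ with probability at least $0.66$. Choosing the $h_a(\tilde Y)$ nearest to $f(\tilde Y)$ then identifies $h^*$ with probability at least $0.56$, a contradiction. So $R(f)>\alpha^2/40000$ with probability at least $1/4$.

*(b)* Take the two constant hypotheses $\pm b$, with $b^2=1/(100T)$. Their sensitivities and drifts vanish. Since $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le2$, the two laws of the panel together with $\tilde Y$ have relative entropy at most $6b^2T=0.06$. By Pinsker's inequality, the sign cannot be identified with probability above $0.6$. If $R(f)\le b^2/100$ held with probability $3/4$, the nearest-prediction rule would identify it with probability at least $0.74$.

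*(c)* Choose $q=\lfloor\log_2N\rfloor$ non-adjacent times $t_1,\dots,t_q>n$. Let $\tau(y)=\max(-1,\min(y,1))$. For $s\in\{\pm1\}^q$, let $h_s$ predict $\frac L2s_j\tau(Y_{t_j-1})$ at time $t_j$, and zero at all other times. Since $Y_{t_j-1}=\varepsilon_{t_j-1}$, all errors are centered and all sensitivities are at most $L$.

Take $\Sigma=(1-\gamma)\mathbf 1\mathbf 1^\top+\gamma I$. Choose $\gamma\in(0,1/2]$ so small that all coordinates of $\varepsilon_t$ exceed one with probability at least $0.1$. The signs are independent under the posterior, and the posterior of $s_j$ depends only on the panel at times $t_j-1$ and $t_j$. When all coordinates of $\varepsilon_{t_j-1}$ exceed one, we have $Y_{t_j}(\cdot)=\frac L2s_j\mathbf 1+\varepsilon_{t_j}$, and the two possible laws have relative entropy at most $L^2\le1$. So the expected posterior variance of $s_j$ is at least $c$.

The past of $\tilde Y$ before $t_j$ carries no information about $s_j$. Hence $\mathbb E\,R(f)\ge cL^2q/n$ for every learner. Clip $f$ to $[-L/2,L/2]$ at the times $t_j$ and set it to zero elsewhere. This does not increase the risk, and makes it at most $L^2q/n$. The bound in expectation therefore also holds with constant probability, after decreasing $c$.

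*(d)* Use the class from (a) constructed for $m=1$. Any predictor learned from one series has risk at least $r=c\log N/T$ with probability at least $1/4$. For a local learner, truncate each of the $m$ risks at $r$. Their average lies in $[0,r]$ and has mean at least $r/4$, so it is at least $r/8$ with probability at least $1/8$.

For pooled least squares, write $\varepsilon(i)=\sqrt{1-\gamma}\,e_0+\sqrt\gamma\,e_i$ with independent standard Gaussian paths, and let $\gamma\to0$. The average loss of each hypothesis converges almost surely to its loss on the single series driven by $e_0$. Distinct hypotheses have distinct quadratic forms as their losses, as the coefficients of $Y_TY_{T-j}$ show, so ties have probability zero. The pooled minimizer thus converges almost surely to the single-series minimizer. For some $\gamma>0$, its risk is therefore at least $r$ with probability at least $1/5$. ∎
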